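# The Concave-Convex Procedure (CCCP) Avoids Strict Saddles Without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the Concave-Convex Procedure (CCCP) allows the limit to be either a minimum or a saddle point. Known results that exclude strict saddles need an update map that does not collapse sets of positive volume onto null sets, and many CCCP and EM updates do collapse them. We remove this requirement for all real analytic decompositions. Apart from the update being well defined, we only ask that the Hessians of the convex and concave parts have no common null vector at the limit. Outside a set of starting points of codimension at least one, the limit is then never a strict saddle. Moreover, either it is a local minimum, approached at a rate which we determine exactly, or the errors are not summable. The same method shows that every analytic iteration on a connected domain, including EM for Gaussian mixtures, avoids its linearly unstable fixed points. Neither hypothesis can be dropped. In particular, there are two strictly convex polynomials in three variables for which CCCP converges to a strict saddle from an open set.

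## 1 Introduction

This paper strengthens the convergence theorem for CCCP (Yuille and Rangarajan 2003, Theorem 2), a method also known as the DC algorithm (Pham Dinh and Le Thi 1997). Given an energy $E=E_{vex}+E_{cave}$, CCCP solves $\nabla E_{vex}(x^{t+1})=-\nabla E_{cave}(x^t)$ at each step. The theorem asserts that $E$ decreases and that the iterates approach a minimum or a saddle point. Later work made the convergence claim rigorous, first for cluster points (Sriperumbudur and Lanckriet 2009) and then for the whole sequence with subanalytic data (Le Thi, Huynh and Pham Dinh 2018). We ask which limits actually occur when neither the energy nor the algorithm is perturbed.

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. The standard proof that an algorithm avoids strict saddles has two steps. One shows that the points trapped near a saddle form a null set, and then pulls this set back through the update map. For the second step Lee et al. (2019) assume that the Jacobian of the update is invertible everywhere; Khamaru and Wainwright (2019) apply this approach to differences of functions. The weakest assumption we know of is that preimages of null sets are null (Cheridito, Jentzen and Rossmannek 2024, Muşat and Boumal 2025, 2026). Alternatively, one can damp the update to make it invertible (Davis and Drusvyatskiy 2022).

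Both steps can fail for CCCP. Its update need not be differentiable at a saddle. It can also map the *entire* domain into a null set, as it does for the elastic net with sufficiently many cities.

We first prove that analytic iterations need no pull-back assumption at all. We then classify the limits of CCCP for all starting points in $\mathbb R^n$ outside a set of dimension at most $n-1$. The only curvature condition is that $\nabla\nabla E_{vex}-\nabla\nabla E_{cave}$, the matrix in the energy decrease formula of Yuille and Rangarajan, be nonsingular at the limit. The classification shows that the local rate matrix of Salakhutdinov, Roweis and Ghahramani (2003) gives the exact asymptotics of almost every geometrically convergent run. For gradient descent with an invertible update, a related generic alignment result is due to Bégout, Bolte, Mariotti and Silva (2026).

Next we treat general analytic iterations. This gives saddle avoidance for exact EM, which Jin et al. (2016) proved for a gradient variant of EM on Gaussian mixtures.

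Finally we give counterexamples when either analyticity or the curvature condition is removed.

Section (2) proves the main theorem and section (3) applies it to examples. Section (4) covers EM and other analytic algorithms. Section (5) contains the counterexamples.

## 2 The Limits of CCCP

This section has two Theorems: (i) Theorem 1 passes from local to global statements without invertibility, and (ii) Theorem 2, our main result, describes the limit and rate of almost every run of CCCP.

Write $g=E_{vex}$ and $h=-E_{cave}$, so that $E=g-h$. Let $G$ and $H$ be the Hessians of $g$ and $h$. Our standing assumption is:

**(A)** *The functions $g,h$ are convex and real analytic on an open convex set $\Omega\subset\mathbb R^n$. For each $x\in\Omega$ the equation*

$$\nabla g(x')=\nabla h(x)\tag{1}$$

*has exactly one solution $x'=T(x)$ in $\Omega$.*

Linear equality constraints are included by taking coordinates on the affine subspace they define. A *run* is a sequence $x^{t+1}=T(x^t)$. The fixed points of $T$ are the critical points of $E$.

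We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-\infty$, and call a subset of $\mathbb R^n$ *thin* if its dimension is at most $n-1$. Thin sets have Lebesgue measure zero, and countable unions of thin sets are thin.

Our first lemma is a version of the known Łojasiewicz argument (Absil, Mahony and Andrews 2005, Le Thi, Huynh and Pham Dinh 2018), included for completeness.

**Lemma 1.** *Under (A) the map $T$ is continuous, and every run that stays in a compact subset of $\Omega$ converges to a critical point.*

Proof. The point $T(x)$ is the unique minimizer of the convex function $m_x(z)=g(z)-z\cdot\nabla h(x)$. On a small sphere centred at $T(x)$, the function $m_x$ is strictly larger than at the centre. The same then holds for $m_{\tilde x}$ when $\tilde x$ is near $x$, so $T(\tilde x)$ lies inside the sphere. This proves continuity.

Convexity of $h$ gives $E(x^t)-E(x^{t+1})\ge m_{x^t}(x^t)-\min m_{x^t}$. The gradient of $m_{x^t}$ at $x^t$ is $\nabla E(x^t)$. Comparing with a short gradient step, and using compactness, we obtain $c>0$ with

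$$E(x^t)-E(x^{t+1})\ge c\,|\nabla E(x^t)|^2 .$$

So all cluster points are critical. Let $\varepsilon_t=E(x^t)-\lim_s E(x^s)$. The Łojasiewicz gradient inequality, applied on the compact set of cluster points, gives $|\nabla E(x^t)|\ge c'\varepsilon_t^{\gamma}$ for large $t$, with $c'>0$ and $0<\gamma<1$. By concavity of $\varepsilon\mapsto\varepsilon^{1-\gamma}$,

$$\varepsilon_t^{1-\gamma}-\varepsilon_{t+1}^{1-\gamma}\ge(1-\gamma)cc'\,|\nabla E(x^t)| .$$

Hence $\sum_t|\nabla E(x^t)|<\infty$. Since $\nabla g(x^{t+1})-\nabla g(x^t)=-\nabla E(x^t)$, the sequence $\nabla g(x^t)$ converges. If $a,b$ are cluster points, then $\nabla g(b)=\nabla g(a)=\nabla h(a)$, so $b=T(a)=a$. ∎

The next two results do not use convexity. Let $\Omega\subset\mathbb R^n$ be open and connected. We say that $T:\Omega\to\Omega$ is *implicitly analytic* if it is continuous and its graph is the zero set of an analytic map on $\Omega\times\Omega$. Analytic maps have this property. By Lemma 1 so does the CCCP map, although it need not be differentiable.

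The restriction of any iterate $T^j$ to a closed ball in $\Omega$ has a compact subanalytic graph. We use three facts about a continuous map $F$ with subanalytic graph on a closed ball $B\subset\mathbb R^n$. The first two are standard (Bierstone and Milman 1988, van den Dries and Miller 1996). The third is Puiseux's theorem with parameters (Pawłucki 1984).

**Property 1.** *There is a closed thin subanalytic set $Z\subset B$, containing $\partial B$, such that $F$ is analytic with locally constant rank on $B\setminus Z$.*

**Property 2.** *Images under $F$ of subanalytic subsets of $B$ are subanalytic. A nonempty bounded subanalytic set $Y$ satisfies $\dim(\overline Y\setminus Y)\le\dim Y-1$.*

**Property 3.** *For any $Z$ as in Property 1 there is a closed set $Z'\subset Z$, with $\dim Z'\le n-2$, such that the following holds. Each point of $Z\setminus Z'$ interior to $B$ is the origin of analytic coordinates $(\xi,\tau)\in\mathbb R^{n-1}\times\mathbb R$ in which $Z=\{\tau=0\}$ and*

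$$F(\xi,\sigma^q)=\Phi(\xi,\sigma)\qquad\text{for small }\xi\text{ and small }\sigma\ge0,\tag{2}$$

*where $q$ is a positive integer and $\Phi$ is analytic near the origin.*

**Lemma 2.** *Let $T$ be implicitly analytic and $j\ge1$. There is an integer $r_j$ such that $T^j$ has rank $r_j$ on every nonempty open set where it is analytic with constant rank.*

Proof. Since $\Omega$ is connected, it suffices to work in a closed ball $B\subset\Omega$. Put $F=(T,T^2,\dots,T^j)$. Its graph is the zero set of an analytic map on $\Omega^{j+1}$. Choose $Z$ satisfying Property 1 for both $F$ and $T^j$, and consider a point at which (2) holds.

The point $\big((\xi,\sigma^q),\Phi(\xi,\sigma)\big)$ satisfies the analytic equations of the graph when $\sigma\ge0$. By the identity theorem it satisfies them for small negative $\sigma$ too. These equations define a graph, so (2) holds for both signs of $\sigma$.

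If $q$ is even, then $\Phi$ is even in $\sigma$. It is therefore an analytic function of $(\xi,\sigma^2)$, and we can halve $q$. So we may take $q$ odd.

Now $(\xi,\sigma)\mapsto(\xi,\sigma^q)$ maps $\{\sigma>0\}$ and $\{\sigma<0\}$ diffeomorphically to the two sides of $Z$. The last block of $\Phi$ is analytic, so it attains its maximal rank on a dense open set. Hence $T^j$ has the same rank on both sides of $Z$.

The rank on $B\setminus Z$ thus extends to a locally constant function on $\operatorname{int}B\setminus Z'$. This set is connected because $Z'$ is closed and $\dim Z'\le n-2$. ∎

The preimage of a thin set under $T$ can be all of $\Omega$. Theorem 1 shows that nothing of this kind happens to sets of trapped points.

**Theorem 1.** *Let $T$ be implicitly analytic, let $V\subset\Omega$ be open, and let $S\subset\Omega$ satisfy $T^{-1}(S)=S$. Suppose that*

$$S_V=\{x\in S:\ T^t(x)\in V\text{ for all }t\ge0\}$$

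*is thin. Then the set of $x\in S$ with $T^t(x)\in V$ for all sufficiently large $t$ is also thin.*

Proof. Let $R_j$ be the open set of points near which $T^j$ is analytic with constant rank. Its complement in $\Omega$ is thin by Property 1.

By Lemma 2 and the constant rank theorem, every open subset of $R_j$ is a countable union of *boxes*. A box is an open set $U$ with coordinates ranging over a product of cubes in $\mathbb R^{r_j}\times\mathbb R^{n-r_j}$, in which $T^j$ is the first projection followed by an embedding. Taking the product of a set with an $m$-dimensional cube adds $m$ to its dimension. So for every box $U$ and every set $A$,

$$\dim\big(U\cap T^{-j}(A)\big)=\dim\big(A\cap T^j(U)\big)+n-r_j .\tag{3}$$

Let $B\subset\Omega$ be a closed ball, with $Z$ as in Property 1 for $T^j$. The set $T^j(B\setminus Z)$ has dimension $r_j$, and its closure is $T^j(B)$. Property 2 gives

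$$\dim T^j(B)=r_j,\qquad \dim\big(T^j(B)\setminus T^j(B\cap R_j)\big)\le r_j-1 .\tag{4}$$

The compact set $T(B)$ is covered by finitely many closed balls in $\Omega$, and $T^{j+1}(B)=T^j(T(B))$. Hence $r_{j+1}\le r_j$. So there are $k\ge1$ and $r$ such that $r_j=r$ for all $j\ge k$.

Put $A=T^k(S_V)$ and $W=\bigcap_{j=0}^{k-1}T^{-j}(V)$. The set $W$ is open and contains $S_V$. Conversely, if $x\in W$ and $T^k(x)\in A$, then $x\in S$ and the whole run of $x$ lies in $V$. Therefore

$$W\cap T^{-k}(A)=S_V .$$

This set is thin. Applying (3) to boxes in $W\cap R_k$ gives $\dim\big(A\cap T^k(W\cap R_k)\big)\le r-1$. Since $W$ is a countable union of closed balls, (4) shows that $T^k(W)\setminus T^k(W\cap R_k)$ also has dimension at most $r-1$. As $A\subset T^k(W)$, we conclude that $\dim A\le r-1$.

Finally, suppose that $x\in S$ and $T^t(x)\in V$ for all $t\ge m$. Then $T^m(x)\in S_V$, so $x\in T^{-(m+k)}(A)$. Because $r_{m+k}=r$, equation (3) shows that $T^{-(m+k)}(A)\cap R_{m+k}$ is thin. The complement of $R_{m+k}$ is thin too. Taking the union over $m$ completes the proof. ∎

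We now return to CCCP and assume (A). Call the decomposition *definite* at $\bar x$ if

$$G(\bar x)+H(\bar x)=\nabla\nabla E_{vex}(\bar x)-\nabla\nabla E_{cave}(\bar x)$$

is positive definite. Both $G(\bar x)$ and $H(\bar x)$ may be singular.

CCCP commutes with linear changes of coordinates. At such a point we may therefore assume that $G(\bar x)=\operatorname{diag}(a_i)$ and $H(\bar x)=\operatorname{diag}(b_i)$, with $a_i,b_i\ge0$ and $a_i+b_i=1$. We call $\lambda_i=b_i/a_i\in[0,\infty]$ the *multipliers* at $\bar x$. The Hessian of $E$ is $\operatorname{diag}(a_i-b_i)$, so a critical point is a strict saddle exactly when some multiplier exceeds $1$.

The next two lemmas adapt the classical Lyapunov–Perron method to the implicit equation (1). In both, $\bar x$ is a critical point where the decomposition is definite, and $\lambda\in(0,\infty)$ is not a multiplier. Let $P$ be the projection onto the coordinates with $\lambda_i<\lambda$, and let $p$ be their number. For a sequence $d=(d^t)_{t\ge0}$ put $\|d\|=\sup_t\lambda^{-t}|d^t|$.

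**Lemma 3.** *There are a closed ball $B_0\subset\Omega$ centred at $\bar x$ and a constant $C$ with the following property. Let $G_t,H_t$ be averages of $G,H$ along segments in $B_0$. If $G_td^{t+1}-H_td^t=f^t$ for all $t$ and $\|d\|<\infty$, then*

$$\|d\|\le C\big(|Pd^0|+\|f\|\big).\tag{5}$$

Proof. First suppose that $G_t=G(\bar x)$ and $H_t=H(\bar x)$, so that $a_id_i^{t+1}-b_id_i^t=f_i^t$. If $\lambda_i<\lambda$, then $a_i>0$, and solving for $d_i^{t+1}$ gives

$$\|d_i\|\le|d_i^0|+(\lambda_i/\lambda)\|d_i\|+\|f\|/(\lambda a_i).$$

If $\lambda_i>\lambda$, then $b_i>0$, and solving for $d_i^t$ gives

$$\|d_i\|\le(\lambda/\lambda_i)\|d_i\|+\|f\|/b_i .$$

In each case the coefficient of $\|d_i\|$ on the right is less than one, which proves (5).

In general, suppose that $G,H$ stay within $\delta$ of $G(\bar x),H(\bar x)$ on $B_0$. Replacing $G_t,H_t$ by $G(\bar x),H(\bar x)$ changes $f$ by a sequence of norm at most $\delta(1+\lambda)\|d\|$. For small $B_0$ this term can be absorbed into the left side. ∎

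**Lemma 4.** *The following hold for every sufficiently small open ball $V$ centred at $\bar x$.*

*(a) If $\lambda>1$, the points whose runs stay in $V$ form a set of dimension at most $p$.*

*(b) Let $\lambda<1$, and let $\Sigma$ be a submanifold consisting of critical points. The points whose runs stay in $V$ and satisfy $|x^t-a|=O(\lambda^t)$ for some $a\in\Sigma$ form a set of dimension at most $p+\dim\Sigma$.*

Proof. Take $V\subset B_0$. Subtracting the equations (1) for two runs in $B_0$ shows that their difference $d$ satisfies $G_td^{t+1}=H_td^t$, with $G_t,H_t$ as in Lemma 3.

(a) The difference is bounded and $\lambda>1$, so $\|d\|<\infty$. By (5), $|d^0|\le C|Pd^0|$. Hence the set in question is a Lipschitz image of a subset of $\mathbb R^p$.

(b) Take two such runs, $x^t=a+e^t$ and $\tilde x^t=\tilde a+\tilde e^t$. The constant sequences $a$ and $\tilde a$ are runs in $B_0$. Therefore

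$$G_te^{t+1}=H_te^t,\qquad \tilde G_t\tilde e^{t+1}=\tilde H_t\tilde e^t,$$

where $G_t$ is the average of $G$ on $[a,x^{t+1}]$, $H_t$ is the average of $H$ on $[a,x^t]$, and similarly for the second run. By (5), $\|\tilde e\|\le C\operatorname{diam}V$.

The sequence $d=e-\tilde e$ has finite norm and satisfies

$$G_td^{t+1}-H_td^t=(\tilde G_t-G_t)\tilde e^{t+1}-(\tilde H_t-H_t)\tilde e^t=:f^t .$$

The Hessians are Lipschitz on $B_0$, and $|d^t|\le\|d\|$ because $\lambda<1$. Hence

$$\|f\|\le C'\operatorname{diam}V\,\big(|a-\tilde a|+\|d\|\big),$$

with $C'$ independent of $V$. For small $V$, (5) now gives

$$|x^0-\tilde x^0|\le|a-\tilde a|+\|d\|\le C''\big(|Pe^0-P\tilde e^0|+|a-\tilde a|\big).$$

So the set in question is a Lipschitz image of a subset of $\mathbb R^p\times\Sigma$. ∎

Recall that $E$ is *Morse–Bott* at a critical point $x^*$ if the critical set near $x^*$ is a submanifold whose dimension equals the nullity of $\nabla\nabla E(x^*)$. This includes every critical point with a nonsingular Hessian. We can now state the main result.

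**Theorem 2.** *Assume (A). There is a set $N\subset\Omega$ with $\dim N\le n-1$ such that the following holds. Let $x^0\notin N$, and suppose that its run stays in a compact subset of $\Omega$. Then the run converges to a critical point $x^*$. If the decomposition is definite at $x^*$, then $\nabla\nabla E(x^*)$ is positive semi-definite, $G(x^*)$ is invertible, and exactly one of the following holds.*

*(i) $E$ is Morse–Bott at $x^*$, and $x^*$ is a local minimum. Let $\rho$ be the largest eigenvalue of $G(x^*)^{-1}H(x^*)$ that is less than $1$, with $\rho=0$ if there is none. If $\rho>0$, then*

$$x^t-x^*=\rho^t\,(w+o(1))\tag{6}$$

*for a nonzero eigenvector $w$ with eigenvalue $\rho$. If $\rho=0$, then $|x^t-x^*|^{1/t}\to0$.*

*(ii) $E$ is not Morse–Bott at $x^*$, and $\sum_t|x^t-x^*|=\infty$.*

Proof. Convergence is Lemma 1. We first construct $N$ and then analyze a run starting outside it.

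*The exceptional set.* At each strict saddle where the decomposition is definite, choose a non-multiplier $\lambda>1$ below the largest multiplier. Then $p<n$, so Lemma 4(a) gives a neighbourhood whose trapped points form a thin set. Countably many of these neighbourhoods cover all such saddles. By Theorem 1 with $S=\Omega$, the set $N_0$ of points whose runs converge to such a saddle is thin.

The critical set is an analytic set, so it is a countable union of connected analytic submanifolds $\Sigma$. Fix one of them and a rational $\lambda\in(0,1)$. Let $K(\Sigma,\lambda)$ be the set of points of $\Sigma$ at which the decomposition is definite, $\lambda$ is not a multiplier, and $p+\dim\Sigma<n$. Let $S(\Sigma,\lambda)$ be the set of points whose runs converge to a point of $K(\Sigma,\lambda)$ with error $O(\lambda^t)$.

The set $S(\Sigma,\lambda)$ equals its own preimage under $T$. Cover $K(\Sigma,\lambda)$ by countably many neighbourhoods from Lemma 4(b). Theorem 1 then shows that $S(\Sigma,\lambda)$ is thin. We define $N$ as the union of $N_0$ and all the sets $S(\Sigma,\lambda)$.

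Now let $x^0\notin N$ have limit $x^*$, with the decomposition definite at $x^*$, and use the diagonal coordinates there. Since $x^0\notin N_0$, all multipliers lie in $[0,1]$. Thus $\nabla\nabla E(x^*)$ is positive semi-definite and $G(x^*)$ is invertible. By the implicit function theorem $T$ is analytic near $x^*$, with Jacobian $J=\operatorname{diag}(\lambda_i)$ at $x^*$.

Let $\kappa$ be the number of multipliers equal to $1$, which is the nullity of $\nabla\nabla E(x^*)$. Put $e^t=x^t-x^*$ and $\theta=\limsup_t|e^t|^{1/t}$.

*If $\theta<1$, then $E$ is Morse–Bott at $x^*$ and $\theta\ge\rho$.* Choose $\Sigma$ containing $x^*$. Its tangent space lies in the kernel of $\nabla\nabla E(x^*)$, so $\dim\Sigma\le\kappa$. Let $\lambda\in(\theta,1)$ be a rational non-multiplier. Since $x^0\notin S(\Sigma,\lambda)$, we have

$$n\le p+\dim\Sigma\le p+\kappa\le n .$$

So $\dim\Sigma=\kappa$, and no multiplier lies in $(\lambda,1)$. Letting $\lambda$ decrease to $\theta$ gives $\rho\le\theta$.

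The equations $\partial E/\partial x_i=0$ with $\lambda_i<1$ define a $\kappa$-dimensional manifold near $x^*$. It contains the critical set, which in turn contains $\Sigma$. The three sets therefore coincide near $x^*$, and $E$ is Morse–Bott there.

*If $E$ is Morse–Bott at $x^*$, then (i) holds.* For $x$ near $x^*$, let $\pi(x)$ be a nearest critical point. The vector $x-\pi(x)$ is normal to the critical manifold at $\pi(x)$. As $x\to x^*$, this normal space tends to the span of the coordinates with $\lambda_i<1$. Taylor expansion at $\pi(x)$ gives, for some $c>0$,

$$E(x)-E(\pi(x))\ge c|x-\pi(x)|^2,\qquad |T(x)-\pi(x)|\le(\rho+o(1))\,|x-\pi(x)| .$$

Since $E$ is locally constant on the critical manifold, $x^*$ is a local minimum. The distances $\delta_t=|x^t-\pi(x^t)|$ satisfy $\delta_{t+1}\le(\rho+o(1))\delta_t$, and $|x^{t+1}-x^t|\le2\delta_t$ for large $t$. Hence $\theta\le\rho<1$, and the previous step gives $\theta=\rho$. This settles the case $\rho=0$.

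If $\rho>0$, choose $\nu<\rho$ larger than $\rho^2$ and larger than every multiplier below $\rho$. Then

$$e^{t+1}=Je^t+O(|e^t|^2)=Je^t+O(\nu^t).$$

For $\lambda_i<\rho$ this gives $e_i^t=O(\nu^t)$, and we set $w_i=0$. For $\lambda_i\ge\rho$, the sequence $\lambda_i^{-t}e_i^t$ has a limit $w_i$, and $e_i^t=\lambda_i^tw_i+O(\nu^t)$. When $\lambda_i=1$ we have $w_i=0$, because $e^t\to0$. So $e^t=\rho^tw+O(\nu^t)$ with $Jw=\rho w$. Finally $w\ne0$, since $\theta=\rho>\nu$. This proves (6).

*If $\sum_t|e^t|<\infty$, then $\theta<1$.* Split $d^t=x^{t+1}-x^t$ as $(u^t,s^t)$, where $u^t$ holds the coordinates with multiplier $1$. Use the norm $|d|_*=\max(|u|,|s|)$. For large $t$,

$$|d^{t+1}-Jd^t|_*\le\epsilon_t|d^t|_*,$$

where $\epsilon_t=O(|e^t|+|e^{t+1}|)$ is summable and $\rho+\epsilon_t<1-\epsilon_t$.

Suppose that $d^t\neq0$ and $|u^t|\ge|s^t|$ at some large time $t$. Then

$$|u^{t+1}|\ge(1-\epsilon_t)|u^t|\ge(\rho+\epsilon_t)|u^t|\ge|s^{t+1}| .$$

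So the same conditions hold at all later times. Since $\prod(1-\epsilon_t)>0$, the numbers $|u^t|$ stay bounded away from zero, contradicting $d^t\to0$.

Hence $|d^t|_*=|s^t|$ for all large $t$. It follows that $|d^{t+1}|_*\le(\rho+\epsilon_t)|d^t|_*$, and so $\theta<1$.

Summable errors therefore force $E$ to be Morse–Bott at $x^*$. So (ii) holds whenever $E$ is not Morse–Bott there. ∎

Observe that Theorem 2 also constrains saddles that are not strict. For $x^0\notin N$, if the errors are summable and the decomposition is definite at the limit, then the limit is a local minimum.

## 3 Examples

This section applies Theorem 2 to general energies and to algorithms that Yuille and Rangarajan (2003) derived from CCCP. In the first example no condition on the curvature of the decomposition is needed.

**Example 1.** *Let $g,h$ be convex and analytic on $\mathbb R^n$, with $g(x)/|x|\to\infty$ as $|x|\to\infty$. Suppose that $E=g-h$ has compact sublevel sets and a nonsingular Hessian at each critical point. Then CCCP converges to a local minimum, at the rate given in Theorem 2(i), from every starting point outside a thin set.*

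Discussion. If $g$ were affine on a segment, then by analyticity it would be affine on a whole line, contrary to its growth. So $g$ is strictly convex and (A) holds. A null vector of $G+H$ is a null vector of both $G$ and $H$, and hence of $G-H$. The decomposition is therefore definite at every critical point.

Such updates can be far from invertible. For $g=s^2+u^4$ and $h=u^2$ we get $T(s,u)=(0,(u/2)^{1/3})$. This map collapses the plane onto a line and is not differentiable at the saddle.

**Example 2.** *Theorem 2 applies to the mean field Potts algorithm, its doubly stochastic version, and the elastic net (Examples 1, 2 and 4 of Yuille and Rangarajan 2003) at every positive temperature. For all initial soft assignments outside a thin set, they converge to a point where the Hessian of the effective energy is positive semi-definite on the constraint space.*

Discussion. Here $\Omega$ is the relative interior of a product of simplices, or of the set of doubly stochastic matrices. The function $g$ is a positive multiple of $\sum_{ia}S_{ia}\log S_{ia}$, so $G$ is positive definite. For each vector $y$, the minimizer of $g(S)-y\cdot S$ is unique, lies in $\Omega$, and depends continuously on $y$.

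In the mean field models $h$ is a convex quadratic, which may have any rank. In the elastic net $-h(S)$ is the minimum, over the node positions, of a quadratic whose coefficients are affine in $S$. The spring matrix is positive definite, so the minimizing positions are bounded rational functions of $S$.

In all three cases $h$ is convex and analytic with bounded gradient. Hence (A) holds and every run stays in a compact subset of $\Omega$. The elastic net update factors through the node positions, so its image is a null set whenever there are more free assignment variables than node coordinates.

Our last example shows that alternative (ii) is needed.

**Example 3.** *For $g=x^2+x^3+x^4$ and $h=x^2$ on $\mathbb R$, every run with $x^0>0$ converges to $0$, which is not a local minimum. The error is asymptotic to $2/(3t)$.*

Discussion. We have $g''>0$, and the update is $2x'+3x'^2+4x'^3=2x$. Positive iterates therefore decrease to $0$, and $1/x'-1/x\to3/2$. The series in (ii) diverges, but only logarithmically.

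## 4 Analytic Iterations and EM

Theorem 1 does not depend on the form of CCCP. This section uses it to obtain saddle avoidance for (i) arbitrary analytic iterations, and (ii) EM started from random parameters.

### 4.1 Analytic iterations

The next result is the avoidance theorem of Lee et al. (2019) for analytic maps, with the hypothesis on the Jacobian determinant deleted.

**Theorem 3.** *Let $T$ be any analytic map of a connected open set $\Omega\subset\mathbb R^n$ into itself. The points whose orbits converge to a fixed point at which the Jacobian $DT$ has spectral radius greater than one form a thin set.*

Proof. Let $\bar x$ be such a fixed point. Choose $\lambda$ strictly between $1$ and the spectral radius, and different from the modulus of every eigenvalue. Split $\mathbb R^n$ into the invariant subspaces of $DT(\bar x)$ for the eigenvalues of modulus below and above $\lambda$. The first has dimension $p<n$. Choose norms in which $DT(\bar x)$ has norm less than $\lambda$ on the first subspace, and its inverse has norm less than $1/\lambda$ on the second.

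The proofs of Lemma 3 and Lemma 4(a) now apply with $G=I$ and $H=DT$, using these two blocks in place of single coordinates. So the points trapped in a small neighbourhood of $\bar x$ form a thin set. Cover all such fixed points by countably many of these neighbourhoods and apply Theorem 1 with $S=\Omega$. ∎

### 4.2 The EM algorithm

Let the hidden variable $V$ take finitely many values. Let $P(y,V)$ be positive and twice continuously differentiable in the parameter $y$, which ranges over a connected open set $\Omega\subset\mathbb R^n$. Put

$$\ell(y)=\log\sum_VP(y,V),\qquad Q(y',y)=\sum_V e^{-\ell(y)}P(y,V)\log P(y',V).$$

The EM update $M(y)$ maximizes $Q(\cdot,y)$. Subscripts on $Q$ denote derivatives in its first and second arguments.

**Theorem 4.** *Suppose that $M:\Omega\to\Omega$ is analytic. For all initial parameters outside a thin set, if EM converges to a point $y^*\in\Omega$ where $Q_{11}(y^*,y^*)$ is nonsingular, then $\nabla\nabla\ell(y^*)$ is negative semi-definite.*

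Proof. The limit is a fixed point, and $Q_{11}$ is negative definite there. Differentiating the identities $Q_1(M(y),y)=0$ and $\nabla\ell(y)=Q_1(y,y)$ gives the formula of Dempster, Laird and Rubin (1977):

$$DM(y^*)=I+(-Q_{11})^{-1}\nabla\nabla\ell(y^*).$$

If $\nabla\nabla\ell(y^*)$ has a positive eigenvalue, then $DM(y^*)$ has an eigenvalue greater than one. Now apply Theorem 3. ∎

For example, take a Gaussian mixture with unknown positive weights, means and positive definite covariances, and any finite data set not contained in a hyperplane. The update consists of weighted averages with positive analytic weights, so it is an analytic self-map of the parameter space. The matrix $Q_{11}$ is nonsingular at fixed points, because the complete data model is a minimal exponential family. Theorem 4 therefore applies directly, even though one step sends every parameter into the null set where the mixture mean equals the sample mean.

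## 5 When CCCP Converges to Saddles

This section shows that both hypotheses of Theorem 2 are needed. We first remove definiteness at a single point, and then replace analyticity by infinite differentiability.

### 5.1 Strictly convex polynomials

One might expect strict convexity of $g$ and $h$ to be enough. In fact, a variable along which both Hessians vanish can act as a feedback control that cancels the unstable direction. A change of variables makes this visible.

**Theorem 5.** *There are strictly convex polynomials $g,h$ of degree six on $\mathbb R^3$ with the following properties. They satisfy (A), their Hessians are positive definite except at the origin, and $E=g-h$ has compact sublevel sets. The origin is a strict saddle of $E$, and CCCP converges to it geometrically from a nonempty open set.*

Proof. Write $x=(s,u,z)$ and define

$$q_{\alpha,\beta,\gamma}(x)=\tfrac12\big(\alpha s^2+\beta u^2+6suz+\gamma s^2z^2+10u^2z^2\big).$$

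For a large constant $K$ put

$$g=q_{2,\,2,\,5}+2K|x|^6,\qquad h=q_{1,\,3,\,3.01}+K|x|^6 .\tag{7}$$

Near the origin, the $(s,u)$ block of the Hessian of $q_{\alpha,\beta,\gamma}$ is $\operatorname{diag}(\alpha,\beta)+O(|z|)$. The other entries are

$$q_{sz}=3u+2\gamma sz,\qquad q_{uz}=3s+20uz,\qquad q_{zz}=\gamma s^2+10u^2 .$$

The Schur complement of the block is therefore

$$(\gamma-9/\beta)s^2+(10-9/\alpha)u^2+O(|z|)(s^2+u^2).$$

Both coefficients are positive for each of the two triples in (7). So both quartics have positive semi-definite Hessians on a ball about the origin. Everywhere their Hessians are bounded below by $-C(1+|x|^2)I$, while the Hessian of $|x|^6$ is at least $6|x|^4I$. For large $K$, the Hessians of $g$ and $h$ are thus positive definite away from the origin. Both functions are then strictly convex with superlinear growth, so (A) holds.

The energy is

$$E=\tfrac12s^2-\tfrac12u^2+0.995\,s^2z^2+K|x|^6 .$$

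It has compact sublevel sets and a strict saddle at the origin.

Now substitute $x=(s,\,s^2\eta_1,\,s\eta_2)$, with $\eta=(\eta_1,\eta_2)$. Direct differentiation gives

$$\frac{g_s}{s}=2+O(s^2),\qquad \begin{pmatrix}g_u/s^2\\ g_z/s^3\end{pmatrix}=M_g\eta+O(s^2),\qquad M_g=\begin{pmatrix}2&3\\3&5\end{pmatrix},$$

$$\frac{h_s}{s}=1+O(s^2),\qquad \begin{pmatrix}h_u/s^2\\ h_z/s^3\end{pmatrix}=M_h\eta+O(s^2),\qquad M_h=\begin{pmatrix}3&3\\3&3.01\end{pmatrix}.$$

Here and below, each $O(s^2)$ is $s^2$ times a polynomial.

We look for the next iterate in the same form, with coordinates $(\mu s,\eta')$. Dividing the three components of (1) by $s$, $s^2$ and $s^3$ gives the polynomial system

$$2\mu=1+O(s^2),\qquad \operatorname{diag}(\mu^2,\mu^3)\,M_g\eta'=M_h\eta+O(s^2).\tag{8}$$

At $(s,\eta)=0$ it has the solution $(\mu,\eta')=(1/2,0)$, where its Jacobian in $(\mu,\eta')$ is invertible. The implicit function theorem yields an analytic map $\hat T(s,\eta)=(\mu s,\eta')$ that fixes the origin. Its Jacobian there is block diagonal, with blocks $1/2$ and

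$$M_g^{-1}\begin{pmatrix}4&0\\0&8\end{pmatrix}M_h=\begin{pmatrix}-12&-12.24\\12&12.16\end{pmatrix}.$$

This matrix has trace $0.16$ and determinant $0.96$. Its eigenvalues are complex conjugates of modulus $\sqrt{0.96}<1$. Hence all orbits of $\hat T$ starting in some open neighbourhood $U$ of the origin converge to it geometrically.

Solutions of (1) are unique, so the substitution turns these orbits into runs of CCCP. It is a diffeomorphism on $\{s\ne0\}$. The image of $U\cap\{s\neq0\}$ is therefore the required open set. ∎

In this example $T$ is a homeomorphism of $\mathbb R^3$ and an analytic diffeomorphism away from the origin, so preimages of null sets are null. The failure comes entirely from the common null vector of the two Hessians at the saddle.

### 5.2 Smooth decompositions

**Theorem 6.** *There are $C^\infty$ convex functions $g,h$ on $\mathbb R^2$, with $G\succeq I$ everywhere, for which CCCP reaches a nondegenerate saddle in two steps from a nonempty open set.*

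Proof. Convolve $\max(\tau,0)$ with an even smooth probability density supported in $[-1,1]$. This gives a smooth convex function $\chi$ with $0\le\chi'\le1$, equal to $0$ for $\tau\le-1$ and to $\tau$ for $\tau\ge1$. Put

$$g=\tfrac12(s^2+u^2)+u^4,\qquad h=u^2+\chi(s-3-u^2).$$

The Hessian of $h$ is $\operatorname{diag}(0,\,2-2\chi')+\chi''\,(1,-2u)^{\mathsf T}(1,-2u)$, which is positive semi-definite.

On the open set $s>4+u^2$ we have $h=s-3$, so one step leads to $(1,0)$. Near $(1,0)$ we have $h=u^2$, so the next step leads to the origin. Near the origin $E=\tfrac12(s^2-u^2)+u^4$, which has a nondegenerate saddle there. ∎

## 6 Conclusion

For analytic decompositions that are definite at the limit, CCCP reaches strict saddles only from a thin set of starting points, however much its update collapses the domain. Outside a thin set, a run either converges at least geometrically to a local minimum or has errors that are not summable. Theorems 5 and 6 show that definiteness and analyticity cannot be dropped. We have not treated runs that approach the boundary of the domain or go to infinity, and we give no bound on the time spent near a saddle.

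Several of our tools have close relatives in mathematics. Iterating until the rank stops falling, as in Theorem 1, is the idea behind Fitting's lemma and behind the eventual image of an endomorphism in algebraic dynamics. The reduction to an odd exponent in Lemma 2 is in the spirit of the arc-symmetric sets of Kurdyka (1988). Lemmas 3 and 4 are forms of the stable manifold argument, and the substitution in Theorem 5 is a weighted blow-up. To our knowledge, the passage from local to global without a pull-back assumption, its consequences in Theorems 2–4, and the example of Theorem 5 are new.
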